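\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage,times,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ten}[1]{\mathcal{#1}}
\newcommand{\tk}[2]{[\![#1;\{#2\}]\!]}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\fold}{\operatorname{fold}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Id}{\mathrm{Id}}
\numberwithin{equation}{section}
\newenvironment{proof}{\noindent{\bf Proof} }{\hfill$\blacksquare$\par\medskip}

\title{Weighted Active Subspaces for Tensor Robust Principal Component
Analysis with Relative Error in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensor robust principal component analysis (TRPCA) minimizes an entrywise
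$\ell_1$ loss plus the trace norms of the unfoldings. The Parallel Active
Subspace Decomposition (PASD) of Jiang and Ng makes each iteration cheap by
bounding the Tucker rank by $R$, but its suboptimality bound contains a term
that the user cannot control. We replace this bound by a relative error
$\varepsilon$ chosen in advance. For every tensor of fixed order with $D$
entries, our first algorithm attains at most $1+\varepsilon$ times the optimal
value under the rank bound. It takes
$D\cdot\mathrm{poly}(R,1/\varepsilon,\log D)$ operations, and its output has
rank $\mathrm{poly}(R,1/\varepsilon,\log D)$. Hence convex TRPCA, including
matrix Principal Component Pursuit, can be solved in nearly linear time whenever
it has a low-rank solution. No incoherence, sparsity, strict complementarity or
warm start is needed. Our second algorithm has the same guarantee and obeys the
rank bound exactly. For equal mode sizes it costs as much as $O(\log D)$
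iterations of PASD, plus a term exponential in
$\mathrm{poly}(R/\varepsilon)$. With an exact rank bound, polynomial dependence
on $1/\varepsilon$ would solve an NP-hard problem.
\end{abstract}

\section{Introduction}

Videos, hyperspectral images and medical scans are arrays with several indices.
They are often close to tensors of low Tucker rank, apart from some grossly
corrupted entries. Tensor Robust Principal Component Analysis (TRPCA)
\cite{GQ,HMGW} separates the two parts by a convex program that extends
Principal Component Pursuit \cite{CLMW}. For an $N$-order tensor of size
$I\times\cdots\times I$, the usual solvers compute singular value
decompositions (SVDs) of all the unfoldings, at a cost of $O(NI^{N+1})$ per
iteration.

Building on the active subspaces of Liu and Yan \cite{LY}, Jiang and Ng
\cite{JN} proposed the Parallel Active Subspace Decomposition (PASD). It
restricts the Tucker rank to $R$ and costs $O(NRI^N)$ per iteration. Their main
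guarantees compare the computed value with the optimum $f^g$ under the rank
bound and with the convex optimum $f^o$. Both guarantees contain the final
discrepancy between two sequences of multipliers, which is not shown to be
small. They therefore leave open whether low rank reduces the \emph{total} cost
of reaching a prescribed accuracy.

In this paper we show that it does, for every input tensor and all
nonnegative trace norm weights. For fixed $N$, our contributions are as
follows.
\begin{itemize}
\item We compute an entrywise box, whose side lengths form a rank-one tensor of
small total mass, that contains a nearly optimal point. This rests on a
decomposition of the active subspaces that controls their $\ell_1$ and
Euclidean norms together.
\item We give a weighted active subspace iteration on this box that reaches the
value $(1+\varepsilon)f^g$ in $I^N\mathrm{poly}(R,1/\varepsilon,\log I)$
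operations. In the setting for which PASD was designed, where the convex problem
has a solution of rank at most $R$, this value is $(1+\varepsilon)f^o$.
\item That iteration uses subspaces of dimension larger than $R$. We also reach
$(1+\varepsilon)f^g$ with rank at most $R$, in
$O\big((RI^N+2^{\mathrm{poly}(R/\varepsilon)})\log I\big)$ operations.
\item We show that under an exact rank bound the accuracy
$\varepsilon=I^{-1/2}$ is NP-hard to reach, even for $R=1$ and the weights used
in \cite{JN}.
\end{itemize}

Section~2 collects notation, tools and earlier work. Section~3 describes the
algorithms and Section~4 states their guarantees. Section~5 discusses examples
and limitations, and Section~6 concludes. The proofs are in the appendices.

\section{Notations and Preliminaries}

We use uppercase letters for matrices and calligraphic letters for tensors. The
$i$th row of $U$ is $U_{i:}$. The norms $\|\cdot\|_1$, $\|\cdot\|_\infty$ and
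$\|\cdot\|_F$ are entrywise. For a matrix, $\|U\|$ is the spectral norm,
$\|U\|_*$ is the trace norm, and $\|U\|_{1\to1}$ is the largest $\ell_1$ norm
of a column.

\subsection{Tensor Basics}

Our tensors lie in $\RR^{I_1\times\cdots\times I_N}$ with $N\ge2$ and
$I_n\ge2$. Put $D=\prod_nI_n$ and $I=\max_nI_n$. The mode-$n$ unfolding is
$\ten X_{(n)}$, and $\fold_n$ is its inverse. We write $\circ$ for the outer
product and $\tk{\ten C}{U_n}$ for $\ten C\times_1U_1\cdots\times_NU_N$. Given
weights $\lambda_n\ge0$, let $\Lambda=\sum_n\lambda_n$ and
$\Phi(\ten X)=\sum_n\lambda_n\|\ten X_{(n)}\|_*$. Then
$\Lambda\|\ten X\|_F\le\Phi(\ten X)\le\Lambda\|\ten X\|_1$, and
\begin{equation}\label{mult}
\big\|\tk{\ten C}{U_n}\big\|_1\le\|\ten C\|_1\prod_n\|U_n\|_{1\to1},\qquad
\Phi\big(\tk{\ten C}{U_n}\big)\le\Phi(\ten C)\prod_n\|U_n\|.
\end{equation}
The last inequality is an equality if the $U_n$ have orthonormal columns.

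Given integers $1\le R_n\le\min(I_n,D/I_n)$, let $R=\max_nR_n$ and
$\MM=\{\ten X:\operatorname{rank}\ten X_{(n)}\le R_n\text{ for all }n\}$. For
orthogonal projectors $P_n$ we have \cite{DDV}
\begin{equation}\label{hosvd}
\big\|\ten X-\tk{\ten X}{P_n}\big\|_F^2\le\sum_n\|(\Id-P_n)\ten X_{(n)}\|_F^2 .
\end{equation}
The \emph{truncated HOSVD} takes $P_n$ to project onto $R_n$ leading left
singular vectors of $\ten X_{(n)}$. It lies in $\MM$, and its Frobenius distance
from $\ten X$ is at most $\sqrt N$ times that of any point of $\MM$.

We count arithmetic operations, comparisons, square roots and random draws on
real numbers. As in \cite{JN}, an SVD of an $a\times b$ matrix is charged
$O(ab\min(a,b))$.

\subsection{Three Standard Tools}

\begin{lemma}[\cite{AK}]\label{basis}
Let $\nu$ be a norm on $\RR^I$. Suppose an oracle returns, for any $z$, a
vector $g$ in the dual unit ball with $\langle g,z\rangle=\nu(z)$. Given a
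subspace of dimension $r$, one can use $r^{O(1)}$ oracle calls and $Ir^{O(1)}$
operations to find a basis $K\in\RR^{I\times r}$ whose columns have $\nu$-norm
at most $2$, and vectors $g_1,\dots,g_r$ in the dual unit ball with
$\langle g_a,Kx\rangle=x_a$ for all $x$. In particular,
$\|x\|_\infty\le\nu(Kx)$.
\end{lemma}
We call such a $K$ a \emph{$\nu$-basis}. To obtain this form from \cite{AK},
take any basis $K_0$ and compute a $2$-approximate barycentric spanner of the
set of all $K_0^Tg$ with $g$ in the dual ball. If its members are the rows of
$\Psi$, take $K=K_0\Psi^{-1}$.

\begin{lemma}[Frequent Directions \cite{Lib}]\label{fd}
For $A\in\RR^{a\times b}$ and an even integer $q>0$, one can find in $O(qab)$
operations at most $q$ vectors such that $\|y^TA\|_2^2\le2\|A\|_F^2/q$ for every
unit vector $y$ orthogonal to them.
\end{lemma}

\begin{lemma}[\cite{Zin}]\label{ogd}
Let $m_i>0$, let $x^0$ and $x^\circ$ lie in a box, and let $\clip$ be the
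coordinatewise projection onto that box. Suppose
$\sum_im_i(x^0_i-x^\circ_i)^2\le a^2$. Let $v^k$ be any vectors with
$\sum_i(v^k_i)^2/m_i\le b^2$, and put
$x^{k+1}=\clip\big(x^k-\frac{a}{b\sqrt J}\,v^k/m\big)$, with entrywise
division. Then
$\frac1J\sum_{k=0}^{J-1}\langle v^k,x^k-x^\circ\rangle\le ab/\sqrt J$.
\end{lemma}

\subsection{Related work}

For data $\ten T$, let $f(\ten X)=\|\ten T-\ten X\|_1+\Phi(\ten X)$. The convex
TRPCA problem and the PASD model are, respectively,
\begin{equation}\label{prob}
f^o=\min_{\ten X}f(\ten X),\qquad f^g=\min_{\ten X\in\MM}f(\ten X).
\end{equation}
We fix a minimizer $\ten X^g$ of the second problem. If $\Lambda\ge\sqrt D$,
then $\Phi(\ten X)\ge\|\ten X\|_1$ and zero solves both problems. We therefore
assume $\Lambda<\sqrt D$, so that
\begin{equation}\label{lip}
|f(\ten X)-f(\ten X')|\le2\sqrt D\,\|\ten X-\ten X'\|_1 .
\end{equation}
For equal mode sizes, the \emph{default weights} of \cite{JN} are
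$\lambda_n=I^{(N-1)/2}/N$.

Theorem~4.4 of \cite{JN} bounds the value returned by PASD by
$f^g+c\epsilon_0+\Lambda D\epsilon_1$. Here $\epsilon_1$ is the stopping
tolerance, $c\ge\|\ten T\|_1$, and $\epsilon_0$ is the multiplier discrepancy.
The only a priori estimate given is $\epsilon_0\le1+\Lambda$, and with that
estimate even $\ten X=0$ meets the bound. Theorem~4.5 of \cite{JN} replaces
$f^g$ by $f^o$ plus a rank truncation term.

Other methods that avoid full SVDs either need many iterations or need further
assumptions. Conditional gradient methods \cite{YFC} converge at the rate
$k^{-1/2}$. Since the loss has Lipschitz constant $\sqrt D$, their standard bound
asks for about $I/\varepsilon^2$ iterations at the default weights. The rate
$1/k$ is known under a complementarity condition and a warm start \cite{GK}, or
under a curvature condition \cite{GLS}. Fast nonconvex methods \cite{NNSAJ,DTMC}
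assume an incoherent low-rank part and sparse errors. We know of no earlier
nearly linear bound for the convex problem that assumes only a low-rank
solution, even for matrices.

The closest worst-case results concern $\Phi=0$. For $n\times n$ matrices, Song,
Woodruff and Zhong \cite{SWZ17} obtain the factor $\mathrm{poly}(R)\log n$. Ban
et al.\ \cite{Ban} obtain $1+\varepsilon$ in time
$n^{\mathrm{poly}(R/\varepsilon)}$ for polynomially bounded integer entries.
Mahankali and Woodruff \cite{MW} obtain $1+\varepsilon$ with rank $3R$ in time
$2^{\mathrm{poly}(R/\varepsilon)}+\mathrm{poly}(n)$. A scheme for the $\ell_p$
loss with even $p$ is given in \cite{ABH}. For tensors, \cite{SWZ19,MWZ} give
schemes for the Frobenius loss, and \cite{SWZ19} gives larger factors for the
$\ell_1$ loss. These results do not control $\Phi$, which a small change in
$\ell_1$ norm can alter by $\Lambda$ times as much.

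We borrow several ideas. Cauchy sketches and working with the residual of a
crude solution come from \cite{SWZ17,MW}. Rescaling a tensor by its marginals
appears in \cite{FKKV}, and enumeration on a small sample in \cite{AKK}.
Polynomial system solvers are used for small cores in \cite{SWZ19}. The main
new ingredients here are Lemmas~\ref{struct} and~\ref{box} and the iteration of
Section~\ref{sec:alg1}.

\section{Our Method}

We first build a reference tensor and a system of weights. We then describe two
algorithms that use them. Throughout, $\varepsilon\in(0,1]$ is the accuracy and
$\delta\in(0,1/2]$ is the failure probability.

\subsection{Reference Tensor and Weights}\label{sec:weights}

For each $n$, draw $\Xi_n\in\RR^{(D/I_n)\times R_n}$ with independent standard
Cauchy entries. Let $K_n$ be an $\ell_1$-basis of an $R_n$-dimensional space
containing the columns of $\ten T_{(n)}\Xi_n$. With the vectors $g_a$ of
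Lemma~\ref{basis}, the matrix $\Pi_n=K_n[g_1,\dots,g_{R_n}]^T$ is a projector
onto this space, and $\|\Pi_n\|_{1\to1}\le2R_n$. Put
$\ten B=\tk{\ten T}{\Pi_n}\in\MM$. We repeat this
$\lceil\log_2(2/\delta)\rceil$ times and call the outcome with the smallest
$\|\ten T-\ten B\|_1$ the \emph{initial reference tensor}. Its quality will be
measured by
\[
\alpha=130N^3R^3\big(1+\ln(8NIR)\big)\prod_n(2R_n+1).
\]

Now let $\ten B\in\MM$ be any reference tensor. If $f(\ten B)=0$, we return it.
Otherwise we take a positive \emph{scale} $\beta\ge\|\ten T-\ten B\|_1$, which is
called \emph{valid} if also $\beta\ge f^g$. We divide $\ten T$ and $\ten B$ by
$\beta$ and put $\ten E=\ten T-\ten B$, so that $\|\ten E\|_1\le1$. Given an
additive accuracy $\gamma\in(0,1]$, let
\begin{equation}\label{eta}
M=2(75R^4)^N,\qquad \eta=\text{the largest power of two not exceeding }\gamma/M .
\end{equation}
Note that $30NR^2\eta\le\gamma/4$.

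Fix a mode $n$. We omit its index when no confusion can arise, and write
$r=R_n$. Let $K$ be an $\ell_1$-basis of an $r$-dimensional space containing the
columns of $\ten B_{(n)}$. Let $\mathbb S$ be the set of powers of two in
$[1,2I]$. For $t\in\mathbb S$ we use the interpolation norm \cite{BL}
\[
\nu_t(k)=\min\{\|z\|_2+\|y\|_1:\ k=z+ty\},
\]
whose dual ball is $\{g:\|g\|_2\le1,\ \|g\|_\infty\le1/t\}$.

An optimal splitting and a norming vector are easy to compute. If $k$ has at
most $t^2$ nonzero entries, take $z=0$ and $g=\sgn(k)/t$. Otherwise, find by
sorting a number $\theta>0$ such that clipping $k$ to $[-\theta,\theta]$ gives a
vector $z$ with $\|z\|_2=t\theta$, and take $g=z/(t\theta)$. In both cases $g$
lies in the dual ball and $\langle g,k\rangle=\|z\|_2+\|k-z\|_1/t$.

For each $t\in\mathbb S$, compute a $\nu_t$-basis of the range of $K$ and split
it as
\begin{equation}\label{split}
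Z_t+tY_t ,
\end{equation}
where the columns of $Z_t$ have Euclidean norm at most $2$ and those of $Y_t$
have $\ell_1$ norm at most $2$. Since $\nu_1$ is the Euclidean norm, we take
$Y_1=0$. For a nonempty set $\mathbb S_n\subseteq\mathbb S$, define the weights
\begin{equation}\label{pi}
\pi_{n,i}=\frac1{I_n}+\|(\ten E_{(n)})_{i:}\|_1+\|K_{i:}\|_1
+\sum_{t\in\mathbb S_n}\Big(\|(Y_t)_{i:}\|_1+\|(Z_t)_{i:}\|_2^2\Big).
\end{equation}
They satisfy $\|\pi_n\|_1\le10R|\mathbb S_n|$.

\subsection{Weighted Active Subspace Algorithm}\label{sec:alg1}

Take $\mathbb S_n=\mathbb S$. Round each entry of $\pi_n$ up to a power of two
to get $\bar\pi_n$. A \emph{level set} is a maximal set of indices on which
$\bar\pi_n$ is constant. Each mode has at most $\ell=O(\log I)$ level sets. Put
\[
\ten W=\eta^{-2N-1}\,\bar\pi_1\circ\cdots\circ\bar\pi_N,\qquad
\omega=\|\ten W\|_1,\qquad \ten X^\flat=\ten X/\sqrt{\omega\ten W},
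\]
where the last operation is entrywise. We search in the box
$|\ten X-\ten B|\le\ten W$, using the parameters
\begin{gather*}
\mu=\omega^2/\gamma,\qquad q=2\lceil32R(N\mu/\gamma)^2\rceil,\qquad
\bar R=\ell(q+R),\\
b=\omega+\sqrt{\bar R}+N\mu,\qquad J=\lceil(12b/\gamma)^2\rceil .
\end{gather*}

Given an iterate $\ten X^k$ in the box, let $A_n$ be the mode-$n$ unfolding of
$(\ten X^k-\ten B)^\flat$. Apply Lemma~\ref{fd} to $A_n$. Restrict each of the
resulting vectors, and each column of $K_n$, to each level set, filling the
other coordinates with zeros. These restrictions span the \emph{active subspace}
of mode $n$, whose dimension is at most $\bar R$. Let $P_n$ be the orthogonal
projector onto it, and put
\begin{equation}\label{hat}
\hat{\ten X}^k=\tk{\ten X^k}{P_n}.
\end{equation}
Splitting by level sets makes $P_n$ orthogonal for the weighted inner product
as well as the Euclidean one.

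Let $O_n=UV^T$, where $U\Sigma V^T$ is the skinny SVD of
$\hat{\ten X}^k_{(n)}$. The update is
\begin{align}
\ten V^k&=\sgn(\ten X^k-\ten T)+\sum_n\lambda_n\fold_n(O_n)
+\mu\sum_n\big(\fold_n((\Id-P_n)A_n)\big)^\flat,\label{dir}\\
\ten X^{k+1}&=\clip\Big(\ten X^k-\frac3{b\sqrt J}\cdot
\frac{\ten V^k}{\Lambda^2+1/(\omega\ten W)}\Big),\label{upd}
\end{align}
with entrywise division. The procedure is summarized in Algorithm~\ref{alg1}.

\begin{algorithm}[ht]
\caption{Weighted active subspaces for (\ref{prob})}\label{alg1}
\textbf{Input:} $\ten T$, $\{R_n\}$, $\{\lambda_n\}$, $\varepsilon$, $\delta$.\\
\textbf{Initialize:} the initial reference tensor $\ten B$, and
$\gamma=\varepsilon/(2\alpha)$.
\begin{algorithmic}[1]
\FOR{each $\beta=2^{-j}f(\ten B)\ge\|\ten T-\ten B\|_1$ with integer
$0\le j\le\log_2(5\sqrt D)$}
\STATE Using copies of $\ten T$ and $\ten B$ divided by $\beta$, form the box
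and set $\ten X^0=\clip(0)$.
\FOR{$k=0,\dots,J-1$}
\STATE Compute the active subspaces of all modes, and $\hat{\ten X}^k$ by
(\ref{hat}).
\STATE Compute $\ten X^{k+1}$ by (\ref{dir}) and (\ref{upd}).
\ENDFOR
\ENDFOR
\end{algorithmic}
\textbf{Output:} the tensor $\beta\hat{\ten X}^k$ with the smallest original
objective value.
\end{algorithm}

\subsection{Algorithm with Exact Rank}\label{sec:alg2}

The second algorithm improves $\ten B\in\MM$ in rounds. A round uses the valid
scale $\beta=f(\ten B)$, the accuracy $\gamma=\varepsilon$, and the numbers
$\zeta=\eta^{3N}$ and $s=\zeta^{-8}$.

We enumerate, jointly for all modes, powers of two
$\hat d_1,\dots,\hat d_r\in[\zeta^2,2I]$ and vectors
$\hat x_1,\dots,\hat x_r\in\zeta\mathbb Z^r\cap[-2,2]^r$. For each such
\emph{guess} put $t_a=\max(1,\hat d_a)$ and $\mathbb S_n=\{t_1,\dots,t_r\}$. Let
$p_n=\pi_n/\|\pi_n\|_1$, $\hat\Theta_n=\diag(\hat d_a)$ and
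$\hat Z_n=[Z_{t_1}\hat x_1,\dots,Z_{t_r}\hat x_r]$, and define
\begin{equation}\label{F}
F_n(H)=[K,Y_{t_1},\dots,Y_{t_r},H],\qquad
\mathbb H_n=\{H\in\RR^{I_n\times r}:|H_{ia}|\le\eta^{-2}\pi_{n,i}\}.
\end{equation}
Steps 1 and 2 below are carried out for every guess. All samples are
independent.

\emph{Step 1: a list of factors for each mode.} Draw $s$ columns of
$\ten E_{(n)}$ from the distribution $\bigotimes_{m\ne n}p_m$. Divide each by its
probability to get $e_1,\dots,e_s$. For all vectors $\hat v_1,\dots,\hat v_s$
with entries in $\zeta^2\mathbb Z\cap[-\zeta^{-1},\zeta^{-1}]$, and all
$\tau\in\zeta\mathbb Z\cap[-\zeta^{-2},\zeta^{-2}]$, form the convex functions
\[
h(H)=\frac1s\sum_{l=1}^s\big(\|e_l-F_n(H)\hat v_l\|_1-\|e_l\|_1\big),\qquad
g(H)=\max\big\{h(H)-\tau,\ \|\hat Z_n+H\hat\Theta_n\|-1\big\}.
\]
Run the iteration of Lemma~\ref{ogd} on $\mathbb H_n$ from $H=0$, using
subgradients of $g$, the weights $m_{ia}=1/\pi_{n,i}+\hat d_a^2$, and
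$(a,b,J)=(\zeta^{-1},\zeta^{-2},\zeta^{-8})$. Add the iterate with the smallest
$g$ to the list of mode $n$.

\emph{Step 2: a core for each tuple.} For each tuple $(H_1',\dots,H_N')$ from
the lists, consider the tensors $\ten X=\ten B+\tk{\ten G'}{F_n(H_n')}$. Draw $s$
multi-indices $i_l$ from $p=\bigotimes_np_n$ and put
\begin{equation}\label{est}
\tilde f(\ten X)=\|\ten E\|_1+\frac1s\sum_{l=1}^s
\frac{|(\ten T-\ten X)_{i_l}|-|\ten E_{i_l}|}{p(i_l)}+\Phi(\ten X).
\end{equation}
Find the least $\tau\in\zeta\mathbb Z\cap[-1,1]$ for which the system
\begin{equation}\label{sys}
\|\ten G'\|_F\le\zeta^{-1},\qquad\ten X\in\MM,\qquad\tilde f(\ten X)\le\tau
\end{equation}
is solvable. Such a $\tau$ exists, because $\ten G'=0$ is a solution for
$\tau=1$.

To decide solvability, express $\ten X$ in orthonormal bases of the ranges of the
$F_n(H_n')$. Its core $\ten C'$ is then affine in $\ten G'$. Impose
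$\ten C'_{(n)}=L_nL_n'$ with inner dimension $R_n$, replace the trace norm by
$(\|L_n\|_F^2+\|L_n'\|_F^2)/2$, and introduce slack variables for the absolute
values. This gives an equivalent quadratic system with $\zeta^{-O(1)}$ variables
and constraints. A system of $u$ quadratic constraints in $v$ real variables can
be decided in $(2u)^{O(v)}$ operations \cite{Ren}.

Now bisect the interval $[-\zeta^{-1},\zeta^{-1}]$ of each coordinate of
$\ten G'$, always keeping the system solvable. This locates a solution to within
$\zeta^3/D$ in every entry. The tensor $\ten X$ given by this approximate core
is a \emph{candidate}.

\emph{Step 3: selection.} Let $L$ be the total number of candidates. Evaluate
each by (\ref{est}), using $\lceil2\zeta^{-6}\ln(2L/\zeta)\rceil$ fresh samples
in place of $s$. Let $\ten B^+$ be the truncated HOSVD of the best one.

\begin{algorithm}[ht]
\caption{Exact-rank scheme for (\ref{prob})}\label{alg2}
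\textbf{Input:} $\ten T$, $\{R_n\}$, $\{\lambda_n\}$, $\varepsilon$, $\delta$.\\
\textbf{Initialize:} the initial reference tensor $\ten B$.
\begin{algorithmic}[1]
\FOR{$\lceil8\ln(20\alpha\sqrt D/\delta)\rceil$ rounds}
\STATE Compute $\ten B^+$ by Steps 1--3 and undo the scaling.
\STATE Replace $\ten B$ by $\ten B^+$ if $f(\ten B^+)<f(\ten B)$.
\ENDFOR
\end{algorithmic}
\textbf{Output:} $\ten B\in\MM$.
\end{algorithm}

\section{Theoretical Analysis}

We bound the cost of the two algorithms, then the progress they make at one
scale, and finally the error of their outputs.

\subsection{Complexity Analysis}\label{sec:cost}

Put $Q=(2R)^N/\varepsilon$. One trial for the initial reference tensor costs
$O(NRD)+NR^{O(1)}I$. The bases (\ref{split}) cost $NR^{O(1)}I\log^2I$.

In Algorithm~\ref{alg1} we have $1/\eta=(Q\log D)^{O(1)}$ and
$\omega\le\eta^{-2N-1}(20R|\mathbb S|)^N$. Hence $\bar R$ and $J$ are
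$(Q\log D)^{O(N)}$. The SVDs that define $O_n$ are computed on the core of
$\hat{\ten X}^k$, so one iteration costs $O(N\bar RD+N\bar R^2I)$. There are
$O(\log D)$ scales, and the total cost is
\begin{equation}\label{cost1}
D\,(Q\log D)^{O(N)}\log(1/\delta).
\end{equation}

In Algorithm~\ref{alg2} we have $1/\zeta=Q^{O(N)}$. A round spends $O(NRD)$ on
$\ten E$, its marginals and the value $f(\ten B^+)$. The number of guesses, list
entries and tuples is at most $2^{\zeta^{-O(1)}}(\log_2I)^{NR}$. Each of them
costs $2^{\zeta^{-O(1)}}I$, since it involves only sampled data, factor matrices
and small cores. As $\log\alpha=O(\log D)$, the total cost is
\begin{equation}\label{cost2}
\Big(O(NRD)+2^{Q^{O(N)}}I(\log_2I)^{NR}\Big)\log(D/\delta).
\end{equation}
The inequalities $(\log_2I)^k\le(3k)^k\sqrt I$ and $xI^{3/2}\le x^4+I^2$ show
that, for equal mode sizes, the bracket is $O(NRI^N)+2^{Q^{O(N)}}$. Its first
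term is the cost of one PASD iteration.

\subsection{Convergence Analysis}

At a valid scale, both algorithms reach a prescribed additive error in a
prescribed number of steps.

\begin{theorem}\label{conv}
Suppose the data have been divided by a valid scale, so that
$\|\ten E\|_1\le1$ and $f^g\le1$.
\begin{description}
\item[(I)] The inner loop of Algorithm~\ref{alg1} gives
$\min_{k<J}f(\hat{\ten X}^k)\le f^g+\gamma$.
\item[(II)] If $f(\ten B)=1$, a round of Algorithm~\ref{alg2} gives
$f(\ten B^+)\le f^g+\gamma/4$ with probability at least $1/2$.
\end{description}
\end{theorem}

The difficulty is that $\ten X^g-\ten B$ may be concentrated on slices of small
weight. Setting such slices to zero can ruin the loss, because $\ten B$ may be
large there. Copying them from $\ten B$ can increase the rank and $\Phi$. The
following lemma identifies a part of each factor that can be changed safely.
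Both lemmas below assume a valid scale.

\begin{lemma}\label{struct}
For each mode there are numbers $d_1,\dots,d_r\le2I$, each zero or a power of
two, vectors $x_1,\dots,x_r\in[-2,2]^r$, and a matrix $H_n$ with
$\|H_n\|_{1\to1}\le5R$, such that the following holds. Put $t_a=\max(1,d_a)$,
$\Theta_n=\diag(d_a)$ and $Z^{(n)}=[Z_{t_1}x_1,\dots,Z_{t_r}x_r]$, and define
$F_n$ by (\ref{F}). Then $Z^{(n)}+H_n\Theta_n$ has orthonormal columns.
Moreover, there are tensors $\ten C$ and $\ten G$ with
$\|\ten G\|_1\le2(15R^3)^N$ such that, for \emph{all} matrices $H_n'$,
\begin{equation}\label{two}
\ten X(H'):=\tk{\ten C}{Z^{(n)}+H_n'\Theta_n}=\ten B+\tk{\ten G}{F_n(H_n')},
\end{equation}
and $\ten X(H)=\ten X^g$.
\end{lemma}

The first expression in (\ref{two}) controls the rank and $\Phi$. The second
controls the loss.

\begin{lemma}\label{box}
Suppose $\mathbb S_n\supseteq\{t_1,\dots,t_r\}$ in each mode. Obtain $H_n^\circ$
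from $H_n$ by setting to zero each row $i$ whose $\ell_1$ norm exceeds
$\eta^{-2}\pi_{n,i}$, and put $\ten X^\circ=\ten X(H^\circ)\in\MM$. Then
\begin{equation}\label{boxeq}
\|Z^{(n)}+H_n^\circ\Theta_n\|\le1+5R^2\eta,\qquad
\|\ten T-\ten X^\circ\|_1\le\|\ten T-\ten X^g\|_1+10NR^2\eta .
\end{equation}
Furthermore, $f(\ten X^\circ)\le f^g+\gamma/4$, and
$|\ten X^\circ-\ten B|\le\eta^{-2N-1}\pi_1\circ\cdots\circ\pi_N$ entrywise.
\end{lemma}

The lemmas are proved in Appendices~\ref{appA} and~\ref{appB}, and
Theorem~\ref{conv} in Appendix~\ref{appC}.

\subsection{Suboptimality Analysis}

To turn additive error into relative error, we need a valid scale that is not
much larger than $f^g$.

\begin{lemma}\label{init}
With probability at least $1-\delta/2$, the initial reference tensor satisfies
$\|\ten T-\ten B\|_1\le\alpha f^g$.
\end{lemma}

We can now state our main results.

\begin{theorem}\label{main}
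For every tensor $\ten T$, all weights $\lambda_n\ge0$ and all rank bounds
$R_n$, each of Algorithms~\ref{alg1} and~\ref{alg2} returns a tensor $\ten X$
such that, with probability at least $1-\delta$,
\[
f(\ten X)\le(1+\varepsilon)f^g .
\]
Algorithm~\ref{alg1} has cost (\ref{cost1}), and the mode ranks of its output
are at most $(Q\log D)^{O(N)}$. Algorithm~\ref{alg2} has cost (\ref{cost2}), and
its output lies in $\MM$.
\end{theorem}

\begin{theorem}\label{convex}
Let $\ten X^o$ solve the convex problem in (\ref{prob}). Let $(r_1,\dots,r_N)$ be
its Tucker rank, and let $\sigma_{n,1}\ge\sigma_{n,2}\ge\cdots$ be the singular
values of $\ten X^o_{(n)}$. On the event of Theorem~\ref{main},
\[
f^o\le f(\ten X)\le(1+\varepsilon)(f^o+\Delta),\qquad
\Delta=\sqrt D\Big(\sum_n\sum_{i>R_n}\sigma_{n,i}^2\Big)^{1/2}
-\sum_n\lambda_n\sum_{i>R_n}\sigma_{n,i}.
\]
In particular, if $R_n\ge r_n$ for all $n$, then Algorithm~\ref{alg1} solves
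convex TRPCA to relative error $\varepsilon$ at the cost (\ref{cost1}).
\end{theorem}

The proofs are in Appendices~\ref{appD} and~\ref{appE}. These theorems take the
place of Theorems~4.4 and~4.5 of \cite{JN}. They contain no multiplier
discrepancy and no feasibility error. The truncation term is also smaller: if
all $\lambda_n\ge1$, then $\Delta$ is at most $1/\min_n\lambda_n$ times the term
$\sum_n\lambda_n(\sqrt D-1)\sigma_{n,R_n+1}\max(r_n-R_n,0)$ of \cite{JN}.

For $N=2$, the convex problem is Principal Component Pursuit. An $n\times n$
instance with a solution of rank at most $R$ is thus solved to relative error
$\varepsilon$ in $n^2\,\mathrm{poly}(R,1/\varepsilon,\log n)$ operations.

\section{Examples and Discussions}

In this section the mode sizes are equal and the weights are the default ones.

\subsection{An Instance on Which PASD Stalls}

Let $\ten T$ be the indicator of $\{R+1,\dots,I\}^N$. PASD starts with its left
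factors $U_n$ equal to the first $R$ coordinate vectors and its right factors
$V_n$ equal to zero. When $V_n=0$, every $U_n$ solves the subspace subproblem.
Suppose that the current one is kept. By induction, the error tensor and the
multipliers stay supported on the support of $\ten T$. Their unfoldings are
annihilated by $U_n^T$, so $V_n$ stays zero and the output is $0$. Since
$\ten T$ has rank one,
\[
f(0)/f^g\ge\|\ten T\|_1/\Phi(\ten T)=\sqrt I\,(1-R/I)^{N/2}.
\]
The PASD update rules therefore do not imply any constant approximation factor.

\subsection{The Price of Exact Rank}

Algorithm~\ref{alg1} enlarges the rank, and Algorithm~\ref{alg2} is exponential
in a power of $1/\varepsilon$. The next result, proved in Appendix~\ref{appF},
shows that an exact-rank scheme polynomial in $D$ and $1/\varepsilon$ would
solve an NP-hard problem.

\begin{proposition}\label{hard}
Fix $N\ge2$ and $R_1=\dots=R_N=1$. For tensors with entries $\pm1$, it is
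NP-hard to compute a number in $[f^g,(1+I^{-1/2})f^g]$.
\end{proposition}

Our guarantees are asymptotic. The exponents in (\ref{cost1}) and (\ref{cost2})
are large and grow with $N$. We have not run experiments, and we do not claim a
practical speedup with these parameter values.

\section{Conclusions}

We have shown that a low Tucker rank reduces the total cost of TRPCA, and not
only the cost of one iteration. Without any assumption on the data, the optimal
value of the PASD model can be matched up to a factor $1+\varepsilon$ in nearly
linear time. The same holds for the convex model whenever it has a low-rank
solution. It remains open whether the overhead in (\ref{cost1}) can be made
polynomial in $N$, and whether the convex problem can be solved in nearly linear
time when its solutions have large rank.

\appendix

\section{Proof of Lemma \ref{struct}}\label{appA}

\begin{proof}
\emph{Choice of the orthonormal basis.} Fix a mode, and choose an
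$r$-dimensional space containing the columns of $\ten X^g_{(n)}$. Let $\psi(z)$
be the $\ell_1$ distance from $z$ to the range of $K$. This is a seminorm.
John's ellipsoid theorem, applied on the chosen space modulo the kernel of
$\psi$, gives a positive semidefinite quadratic form whose square root lies
between $\psi/\sqrt r$ and $\psi$. Diagonalize this form in an orthonormal basis
$U=[u_1,\dots,u_r]$. We obtain numbers $b_a\ge0$ with
\[
\Big(\sum_ab_a^2\xi_a^2\Big)^{1/2}\le\psi(U\xi)\le
\sqrt r\Big(\sum_ab_a^2\xi_a^2\Big)^{1/2}\qquad(\xi\in\RR^r).
\]
Put $d_a=0$ if $b_a=0$. Otherwise let $d_a$ be the power of two in
$[\sqrt r\,b_a,2\sqrt r\,b_a)$. Since $b_a\le\|u_a\|_1\le\sqrt I$, we have
$d_a\le2I$. Since $\psi(u_a)\le d_a$, we can write
\[
u_a=k_a+d_aw_a,\qquad k_a\in\operatorname{range}K,\quad\|w_a\|_1\le1,
\]
with $w_a=0$ when $d_a=0$. In matrix form, $U=KA+W\Theta$ for some
$A\in\RR^{r\times r}$.

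Let $z=K\xi+W\xi'$, where $\xi'_a=0$ whenever $d_a=0$. Then
\[
\|z\|_1\ge\psi(W\xi')=\psi\Big(\sum_{d_a>0}\frac{\xi'_a}{d_a}u_a\Big)
\ge\frac{\|\xi'\|_2}{2\sqrt r}\ge\frac{\|\xi'\|_1}{2r}.
\]
It follows that
$\|\xi\|_\infty\le\|K\xi\|_1\le\|z\|_1+\|\xi'\|_1\le3r\|z\|_1$. Therefore
\begin{equation}\label{cond}
\|\xi\|_1+\|\xi'\|_1\le5R^2\,\|K\xi+W\xi'\|_1 .
\end{equation}

\emph{The cores.} Write $\ten X^g=\tk{\ten C}{U_n}$ and
$\ten B=\tk{\ten C_B}{K_n}$. Define
\[
S_n=\begin{bmatrix}A_n\\ \Theta_n\end{bmatrix},\qquad
S_n'=\begin{bmatrix}\Id\\ 0\end{bmatrix},\qquad
\ten G_0=\tk{\ten C}{S_n}-\tk{\ten C_B}{S_n'}.
\]
For all matrices $W_n'$, multilinearity gives
\begin{equation}\label{ident}
\tk{\ten C}{K_nA_n+W_n'\Theta_n}=\ten B+\tk{\ten G_0}{[K_n,W_n']}.
\end{equation}
Every mode-$n$ fiber $(\xi,\xi')$ of $\ten G_0$ has $\xi'_a=0$ whenever $d_a=0$.
This property survives multiplication along the other modes. Take $W_n'=W_n$ and
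apply (\ref{cond}) to the fibers, one mode at a time. We get
\[
\|\ten G_0\|_1\le(5R^2)^N\|\ten X^g-\ten B\|_1
\le(5R^2)^N(f^g+\|\ten E\|_1)\le2(5R^2)^N .
\]

\emph{Splitting the vectors $k_a$.} From $k_a=u_a-d_aw_a$ and $d_a\le t_a$ we
get $\nu_{t_a}(k_a)\le2$. Hence $k_a=(Z_{t_a}+t_aY_{t_a})x_a$ with
$\|x_a\|_\infty\le2$. Put $y_a=Y_{t_a}x_a$, so that $\|y_a\|_1\le4r$. Either
$t_a=d_a$, or $t_a=1$ and $y_a=0$. In both cases $t_ay_a=d_ay_a$. Thus
$KA=Z^{(n)}+Y\Theta$, where $Y=[y_1,\dots,y_r]$.

Let $H=W+Y$. Then $U=Z^{(n)}+H\Theta$ and $\|H\|_{1\to1}\le1+4r\le5R$. Given any
$H'$, put $W'=H'-Y$. Then $KA+W'\Theta=Z^{(n)}+H'\Theta$. Moreover
$[K,W']=F_n(H')L_n$, where the matrix $L_n$ depends only on the $x_a$ and
satisfies $\|L_n\|_{1\to1}\le1+2r\le3R$. With $\ten G=\tk{\ten G_0}{L_n}$,
identity (\ref{ident}) becomes (\ref{two}). Finally, (\ref{mult}) gives
$\|\ten G\|_1\le2(15R^3)^N$.
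\end{proof}

\section{Proof of Lemma \ref{box}}\label{appB}

\begin{proof}
Let $\mathbb B_n$ be the set of rows that were set to zero. Since
$\|H_n\|_1\le5R^2$,
\[
\sum_{i\in\mathbb B_n}\pi_{n,i}\le5R^2\eta^2 .
\]
Outside $\mathbb B_n$, the rows of $Z^{(n)}+H_n^\circ\Theta_n$ are those of a
matrix with orthonormal columns. On $\mathbb B_n$ they are those of $Z^{(n)}$.
By the Cauchy--Schwarz inequality and (\ref{pi}),
$(Z^{(n)}_{ia})^2\le4R\pi_{n,i}$. The rows in $\mathbb B_n$ therefore have total
squared Frobenius norm at most $20R^4\eta^2$. This proves the first bound in
(\ref{boxeq}).

At an entry with $i_n\notin\mathbb B_n$ for all $n$, the tensors $\ten X^\circ$
and $\ten X^g$ agree. Now consider the slices with $i_n\in\mathbb B_n$. For
$i\in\mathbb B_n$, every entry in row $i$ of $F_n(H_n^\circ)$ has absolute value
at most $\pi_{n,i}$. Also $\|F_m(H_m^\circ)\|_{1\to1}\le5R$ for all $m$, and
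$\|\ten G\|_1(5R)^N\le M$. By (\ref{two}) and (\ref{mult}), the $\ell_1$ norm of
$\ten X^\circ-\ten B$ on these slices is at most $5MR^2\eta^2$. By (\ref{pi}),
that of $\ten E$ is at most $5R^2\eta^2$. Summing over $n$ and using $M\eta\le1$
proves the second bound in (\ref{boxeq}).

Since $\Phi(\ten C)=\Phi(\ten X^g)\le1$, inequality (\ref{mult}) gives
\[
\Phi(\ten X^\circ)\le(1+5R^2\eta)^N\Phi(\ten X^g)\le\Phi(\ten X^g)+10NR^2\eta .
\]
Hence $f(\ten X^\circ)\le f^g+20NR^2\eta\le f^g+\gamma/4$. Finally, all entries
in row $i$ of $F_n(H_n^\circ)$ are bounded by $\eta^{-2}\pi_{n,i}$, and
$\|\ten G\|_1\le1/\eta$. The entrywise bound follows from (\ref{two}).
\end{proof}

\section{Proof of Theorem \ref{conv}}\label{appC}

\begin{proof}\textbf{of (I).}
Let $\ten X^\circ$ be given by Lemma~\ref{box}. It lies in the box. The
definition of $\flat$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{flat}
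\|(\ten X-\ten B)^\flat\|_F\le1\ \text{ for $\ten X$ in the box},\qquad
\|\ten Y\|_1\le\omega\|\ten Y^\flat\|_F\ \text{ for all $\ten Y$}.
\end{equation}
Let $A_n^\circ$ be the mode-$n$ unfolding of $(\ten X^\circ-\ten B)^\flat$.
Because $\ten W$ has rank one, $\flat$ only rescales the rows and columns of an
unfolding. Thus $A_n^\circ$ has rank at most $2R$, and
$\|A_n^\circ\|_*\le\sqrt{2R}$.

Fix $k$. Write $\ten X=\ten X^k$, $\hat{\ten X}=\hat{\ten X}^k$,
$A_n'=(\Id-P_n)A_n$ and $\rho^2=\sum_n\|A_n'\|_F^2$. We pair each of the three
terms of (\ref{dir}) with $\ten X-\ten X^\circ$.

\emph{First term.} The projector $P_n$ is block diagonal with respect to the
level sets, so it commutes with $\diag(\bar\pi_n)^{-1/2}$. It also fixes the
columns of $K_n$, so $\tk{\ten B}{P_n}=\ten B$. Hence (\ref{hosvd}), applied to
$(\ten X-\ten B)^\flat$, gives $\|(\ten X-\hat{\ten X})^\flat\|_F\le\rho$. By
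(\ref{flat}),
\[
\|\ten X-\hat{\ten X}\|_1\le\omega\rho\le\mu\rho^2+\frac{\omega^2}{4\mu}
=\mu\rho^2+\frac\gamma4 .
\]
Together with the convexity of the loss, this yields
\begin{equation}\label{t1}
\langle\sgn(\ten X-\ten T),\ten X-\ten X^\circ\rangle\ge
\|\ten T-\hat{\ten X}\|_1-\|\ten T-\ten X^\circ\|_1-\mu\rho^2-\gamma/4 .
\end{equation}

\emph{Second term.} The matrix $O_n$ has the same row and column spaces as
$\hat{\ten X}_{(n)}$. So $\fold_n(O_n)$ is fixed by the orthogonal projection
$\ten Y\mapsto\tk{\ten Y}{P_m}$. Therefore
$\langle O_n,\ten X_{(n)}\rangle=\langle O_n,\hat{\ten X}_{(n)}\rangle
=\|\hat{\ten X}_{(n)}\|_*$. Since $\|O_n\|\le1$,
\begin{equation}\label{t2}
\Big\langle\sum_n\lambda_n\fold_n(O_n),\ten X-\ten X^\circ\Big\rangle
\ge\Phi(\hat{\ten X})-\Phi(\ten X^\circ).
\end{equation}

\emph{Third term.} The active subspace contains the vectors of Lemma~\ref{fd},
so $\|A_n'\|\le\sqrt{2/q}$. The map $\flat$ is self-adjoint, and the third
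pairing equals
\begin{equation}\label{t3}
\mu\sum_n\langle A_n',A_n-A_n^\circ\rangle
\ge\mu\rho^2-2N\mu\sqrt{R/q}\ge\mu\rho^2-\gamma/4 .
\end{equation}

Adding (\ref{t1})--(\ref{t3}) gives
\begin{equation}\label{key}
\langle\ten V^k,\ten X^k-\ten X^\circ\rangle\ge
f(\hat{\ten X}^k)-f(\ten X^\circ)-\gamma/2 .
\end{equation}
We apply Lemma~\ref{ogd} with $m_i=\Lambda^2+1/(\omega\ten W_i)$. Since
$\ten X^0=\clip(0)$, we have
$|\ten X^0_i-\ten X^\circ_i|\le\min(|\ten X^\circ_i|,2\ten W_i)$. Hence
\[
\sum_im_i(\ten X^0_i-\ten X^\circ_i)^2\le\Lambda^2\|\ten X^\circ\|_F^2+4
\le f(\ten X^\circ)^2+4\le9 .
\]
In the norm $(\sum_iv_i^2/m_i)^{1/2}$, the three terms of (\ref{dir}) are at most
$\omega$, $\sqrt{\bar R}$ and $N\mu$. Here we used
$\sum_i\omega\ten W_i=\omega^2$, $\|O_n\|_F\le\sqrt{\bar R}$ and
$\|A_n'\|_F\le1$, respectively. The average over $k<J$ of the left side of
(\ref{key}) is thus at most $3b/\sqrt J\le\gamma/4$. It follows that
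$\min_kf(\hat{\ten X}^k)\le f(\ten X^\circ)+3\gamma/4\le f^g+\gamma$.
\end{proof}

For part (II) we need a standard sampling estimate.

\begin{lemma}\label{rad}
Let $(e_l,v_l)$, $l=1,\dots,s$, be independent and identically distributed in
$\RR\times\RR^d$, with $\|v_l\|_2\le\kappa$. Put
$\phi_l(u)=|e_l-\langle u,v_l\rangle|-|e_l|$. Then
\[
\mathbb E\sup_{\|u\|_2\le\rho}\Big|\frac1s\sum_l\phi_l(u)-\mathbb E\phi_1(u)\Big|
\le\frac{4\rho\kappa}{\sqrt s}.
\]
\end{lemma}
Indeed, $y\mapsto|e-y|-|e|$ is $1$-Lipschitz and vanishes at zero.
Symmetrization and the contraction principle \cite[Theorem~4.12]{LT} bound the
left side by $\frac{4\rho}s\,\mathbb E\|\sum_l\pm v_l\|_2$ with independent
random signs. This is at most $4\rho\kappa/\sqrt s$.

\medskip
\begin{proof}\textbf{of (II).}
For every guess, $\|\pi_n\|_1\le10R^2$ and $F_n$ has at most $3R^2$ columns.
Since $30R^4\le1/\eta$,
\begin{equation}\label{rows}
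\|F_n(H)_{i:}\|_1\le\eta^{-3}p_{n,i}\qquad\text{for all }H\in\mathbb H_n .
\end{equation}
With the data of Lemma~\ref{struct}, fix the guess $\hat d_a=\max(d_a,\zeta^2)$
and grid points $\hat x_a$ with $\|\hat x_a-x_a\|_\infty\le\zeta$. This guess has
the correct $t_a$, so Lemma~\ref{box} applies and $H_n^\circ\in\mathbb H_n$. For
$H\in\mathbb H_n$,
\begin{equation}\label{guess}
\|(\hat Z_n+H\hat\Theta_n)-(Z^{(n)}+H\Theta_n)\|
\le2R^2\zeta+\zeta^2\|H\|_1\le3R^2\zeta .
\end{equation}

\emph{Step 1.} For $n=1,\dots,N$ in turn, we replace $H_n^\circ$ by a member
$H_n'$ of the $n$th list. Condition on the samples of the earlier modes. Use
$H_m'$ in the modes $m<n$ and $H_m^\circ$ in the modes $m>n$. By (\ref{two}), the
loss as a function of the mode-$n$ matrix $H$ is
\[
\mathrm{loss}(H)=\|\ten E_{(n)}-F_n(H)V\|_1
\]
for a fixed matrix $V$. By (\ref{rows}), each column of $V$, divided by its
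sampling probability, has $\ell_1$ norm at most
$\|\ten G\|_1\eta^{-3(N-1)}\le\zeta^{-1}$. Let $v_1,\dots,v_s$ be these rescaled
columns at the sampled indices. Round their entries toward zero to multiples of
$\zeta^2$ to get $\hat v_1,\dots,\hat v_s$.

Apply Lemma~\ref{rad} to each row $i$, with radius $\eta^{-3}p_{n,i}$, and sum
over $i$. Before rounding, the expected uniform error over $\mathbb H_n$ is at
most $4\zeta^{-2}/\sqrt s=4\zeta^2$. Rounding adds at most
$\zeta^2\|F_n(H)\|_1\le\zeta$. By Markov's inequality, with probability at least
$1-\zeta$,
\begin{equation}\label{unif}
\big|h(H)-(\mathrm{loss}(H)-\|\ten E\|_1)\big|\le5\zeta
\qquad\text{for all }H\in\mathbb H_n .
\end{equation}

Let $\tau$ be the least multiple of $\zeta$ with $\tau\ge h(H_n^\circ)$. It is
among the enumerated values, because $|h|\le\zeta^{-2}$ on $\mathbb H_n$. By
(\ref{boxeq}) and (\ref{guess}), $g(H_n^\circ)\le5R^2\eta+3R^2\zeta$.

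We next check the hypotheses of Lemma~\ref{ogd}. Write
$\|H\|_m^2=\sum_{i,a}m_{ia}H_{ia}^2$. Then $\|H\|_1\le\sqrt{10R^3}\,\|H\|_m$ and
$\|H\hat\Theta_n\|\le\|H\|_m$, so $g$ is $\zeta^{-2}$-Lipschitz in this norm. The
columns of $Z^{(n)}$ have Euclidean norm at most $4R$. Hence those of
$H_n\Theta_n$ have norm at most $5R$, and those of $H_n^\circ\hat\Theta_n$ at
most $6R$. Therefore
\[
\|H_n^\circ\|_m^2\le\eta^{-2}\|H_n\|_1+36R^3\le\zeta^{-2}.
\]
By Lemma~\ref{ogd} and convexity, the list contains a matrix
$H_n'\in\mathbb H_n$ with
$g(H_n')\le g(H_n^\circ)+\zeta\le5R^2\eta+4R^2\zeta$. Using (\ref{guess}),
(\ref{unif}) and $15\zeta\le\eta$, we obtain
\[
\|Z^{(n)}+H_n'\Theta_n\|\le1+6R^2\eta,\qquad
\mathrm{loss}(H_n')\le\mathrm{loss}(H_n^\circ)+6R^2\eta .
\]
After all $N$ replacements, the loss exceeds that of $\ten X^g$ by at most
$16NR^2\eta$. By (\ref{mult}), $\Phi$ exceeds $\Phi(\ten X^g)$ by at most
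$12NR^2\eta$. So, with probability at least $1-N\zeta$,
\begin{equation}\label{witness}
f(\ten X(H'))\le f^g+28NR^2\eta .
\end{equation}

\emph{Step 2.} Condition on this tuple. An entry $i$ of $\ten X-\ten B$ is the
inner product of $\ten G'$ with the outer product of the corresponding rows of
the $F_n(H_n')$. By (\ref{rows}), this outer product has $\ell_1$ norm at most
$p(i)/\zeta$. Lemma~\ref{rad} and Markov's inequality show that, with
probability at least $1-\zeta$, we have $|\tilde f-f|\le4\zeta$ for all
$\|\ten G'\|_F\le\zeta^{-1}$.

The choice $\ten G'=\ten G$ gives $\ten X(H')\in\MM$ and satisfies the norm
constraint. Hence every solution of (\ref{sys}) at the least solvable level has
value at most $f(\ten X(H'))+9\zeta$. Each candidate, for any tuple, is within
$\zeta^2/D$ in $\ell_1$ norm of a solution of its system. By (\ref{lip}), the
candidate of our tuple has value at most $f(\ten X(H'))+10\zeta$.

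\emph{Step 3.} For every candidate, the summands in (\ref{est}) lie in
$[-\zeta^{-2},\zeta^{-2}]$. By Hoeffding's inequality and a union bound, all $L$
estimates are accurate to $\zeta$ with probability at least $1-\zeta$. The
selection then loses at most $2\zeta$. The selected candidate is within
$\zeta^2/D$ of $\MM$, so the truncated HOSVD moves it by at most
$\sqrt{ND}\,\zeta^2/D$ in $\ell_1$ norm. By (\ref{lip}), this changes $f$ by at
most $2\sqrt N\zeta^2\le\zeta$. Combining these bounds with (\ref{witness}),
\[
f(\ten B^+)\le f^g+28NR^2\eta+13\zeta\le f^g+30NR^2\eta\le f^g+\gamma/4 .
\]
The total failure probability is at most $(N+2)\zeta\le1/2$.
\end{proof}

\section{Proof of Lemma \ref{init}}\label{appD}

\begin{proof}
The argument is a version of the Cauchy sketch analysis in \cite{SWZ17}. Fix a
mode and one trial. Write $\ten X^g_{(n)}=UV$, where the $r$ rows of $V$ form an
$\ell_1$-basis. Put $A=\ten T_{(n)}-UV$, so that $\|A\|_1\le f^g$. Recall that
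if $\xi$ has independent standard Cauchy entries and $z\ne0$, then
$\langle z,\xi\rangle/\|z\|_1$ is a standard Cauchy variable $c$. It satisfies
$\Pr(|c|\le u)\le u$ and $\Pr(|c|>u)\le1/u$.

Almost surely $V\Xi$ is invertible, and then
\begin{equation}\label{cauchy}
\ten T_{(n)}\Xi(V\Xi)^{-1}V-\ten T_{(n)}=A\Xi(V\Xi)^{-1}V-A .
\end{equation}
Let $\xi_a$ be column $a$ of $\Xi$, and let $x$ be a unit vector orthogonal to
the other columns of $V\Xi$. Row $a$ of $(V\Xi)^{-1}$ has Euclidean norm
$1/|x^TV\xi_a|$. The vector $x$ is independent of $\xi_a$, and
$\|x^TV\|_1\ge\|x\|_\infty\ge r^{-1/2}$. Hence, except with probability
$1/(8N)$, all rows of $(V\Xi)^{-1}$ have $\ell_1$ norm at most $8Nr^2$.

Next, $\|A\Xi\|_1=\sum_{i,a}\|A_{i:}\|_1|c_{ia}|$ for standard Cauchy variables
$c_{ia}$, which need not be independent. Put $u=8NIR$. Except with probability
$1/(8N)$, all $|c_{ia}|\le u$. Also $\mathbb E\min(|c|,u)\le1+\ln u$. By Markov's
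inequality, $\|A\Xi\|_1\le8Nr(1+\ln u)f^g$ outside a further event of
probability $1/(8N)$.

Outside these three events, (\ref{cauchy}) has $\ell_1$ norm at most
$\alpha_1f^g$, where $\alpha_1=130N^2R^3(1+\ln u)$. Since $\Id-\Pi_n$ annihilates
$\ten T_{(n)}\Xi$, we get
$\|(\Id-\Pi_n)\ten T_{(n)}\|_1\le(2R_n+1)\alpha_1f^g$. With probability at least
$5/8$ this holds in all modes. Telescoping and (\ref{mult}) then give
\[
\|\ten T-\ten B\|_1\le\sum_n\Big(\prod_{m<n}2R_m\Big)(2R_n+1)\alpha_1f^g
\le\alpha f^g .
\]
The repetitions reduce the failure probability to at most $\delta/2$.
\end{proof}

\section{Proof of Theorems \ref{main} and \ref{convex}}\label{appE}

\begin{proof}\textbf{of Theorem \ref{main}.}
The costs and ranks were bounded in Section~\ref{sec:cost}. Assume the event of
Lemma~\ref{init}, and put $\beta_0=\max(f^g,\|\ten T-\ten B\|_1)\le\alpha f^g$.
Since $\|\ten B-\ten X^g\|_1\le2\beta_0$, inequality (\ref{lip}) gives
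\[
\beta_0\le f(\ten B)\le5\sqrt D\,\beta_0 .
\]
If $f^g=0$, then $f(\ten B)=0$ and we are done. Suppose $f^g>0$.

Algorithm~\ref{alg1} tries a scale $\beta\in[\beta_0,2\beta_0)$, and this scale is
valid. By Theorem~\ref{conv}(I), the output has value at most
$f^g+\gamma\beta\le(1+\varepsilon)f^g$.

In Algorithm~\ref{alg2}, the ratio $\varrho=f(\ten B)/f^g$ never increases and
starts at some $\varrho_0\le5\alpha\sqrt D$. By Theorem~\ref{conv}(II), each
round makes it at most $1+\varepsilon\varrho/4$ with conditional probability at
least $1/2$. After $j\ge1$ such successes,
\[
\varrho\le\frac1{1-\varepsilon/4}+(\varepsilon/4)^j\varrho_0
\le1+\frac\varepsilon3+\varepsilon\,4^{-j}\varrho_0 .
\]
By the Chernoff bound, at least a quarter of $k$ rounds succeed except with
probability $e^{-k/8}$. For our number of rounds this probability is at most
$\delta/2$, and $j\ge2\ln(20\alpha\sqrt D)$ gives $4^{-j}\varrho_0\le1/4$. Hence
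$\varrho\le1+\varepsilon$.
\end{proof}

\begin{proof}\textbf{of Theorem \ref{convex}.}
It suffices to show that $f^g\le f^o+\Delta$. Let
$\ten X'=\tk{\ten X^o}{P_n}\in\MM$ be the truncated HOSVD of $\ten X^o$. By
(\ref{hosvd}),
\[
\|\ten X^o-\ten X'\|_1\le\sqrt D\Big(\sum_n\sum_{i>R_n}\sigma_{n,i}^2\Big)^{1/2}.
\]
The unfolding $\ten X'_{(n)}$ is $P_n\ten X^o_{(n)}$ multiplied on the right by an
orthogonal projector. Therefore
$\|\ten X'_{(n)}\|_*\le\|\ten X^o_{(n)}\|_*-\sum_{i>R_n}\sigma_{n,i}$. These
bounds give $f(\ten X')\le f^o+\Delta$.
\end{proof}

\section{Proof of Proposition \ref{hard}}\label{appF}

\begin{proof}
For $A\in\{\pm1\}^{a\times b}$, let $o=\min_{x,y}\|A-xy^T\|_1$. Gillis and
Vavasis \cite[Theorems~1--3]{GV} proved that this minimum is attained by sign
vectors and is NP-hard to compute. In particular, $o$ is an integer in $[0,ab]$.

Put $I=(4ab)^2$ and $\ten T_{i_1\cdots i_N}=A_{i_1\bmod a,\;i_2\bmod b}$. The
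entries of $\ten T$ split into $D/(ab)$ copies of $A$. A rank-one tensor
restricts to a matrix of rank at most one on each copy, so $f^g\ge oD/(ab)$.
Repeating an optimal sign solution in the same pattern attains this loss, with
$\Phi=\Lambda\sqrt D=D/\sqrt I=D/(4ab)$. Hence
\[
o\le\frac{ab}D\,f^g\le o+\frac14 .
\]
Since $(o+\frac14)(1+\frac1{4ab})<o+1$, any number in $[f^g,(1+I^{-1/2})f^g]$
determines $o$.
\end{proof}

\end{document}
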